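# Opacity of planar linear systems modulo one: Finite quotients, decidability, and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yin, and Zamani verify opacity of infinite transition systems through finite quotients, and illustrate the method on a periodic planar system observed through boxes. We determine how far this method, or any other, extends for the autonomous systems $x(t+1)=Ax(t) \bmod 1$ with $A\in GL_2(\mathbb Z)$, when every state is initial and the sensor and secret are specified on a uniform grid. Finite opacity-preserving bisimulation quotients exist for all sensors and secrets exactly when $A$ has finite order. If $A$ is a shear up to sign, then initial-state, current-state, $K$-step, and infinite-step opacity are still decidable. For every remaining $A$, all four are undecidable, even with $A$ fixed and a one-bit sensor.

## 1. Introduction

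A system is opaque if an intruder who watches its outputs can never be sure that it was in a secret state. The time to which the secret refers distinguishes initial-state, current-state, $K$-step, and infinite-step opacity. All four notions are decidable for finite systems; see [14] for an overview. For general transition systems and for Petri nets, opacity is undecidable [2, 13].

Zhang, Yin, and Zamani [16] introduced (bi)simulation relations that transfer opacity between an infinite system and a finite quotient. Their infinite example is an autonomous planar system in which every state is initial and the sensor and secret are built from boxes. Its dynamics is a quarter turn, up to rescaling one quadrant. They conclude by proposing to extend the approach to more classes of systems. Later work treats approximate opacity under incremental stability [15] and linear systems with exact linear outputs [8]. Neither settles exact opacity under quantized observation.

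In this paper, we keep the setting of that example, wrap the plane into a torus, and replace the quarter turn by an arbitrary $A\in GL_2(\mathbb Z)$. By considering trace and determinant, one sees that there are three cases: $A$ has finite order; $A$ is *parabolic*, meaning $A=\pm(I+E)$ with $E\ne0=E^2$; or $A$ is *hyperbolic*, meaning that it has an eigenvalue of modulus greater than one.

**Theorem 1.1.** *Fix $A\in GL_2(\mathbb Z)$. Consider the systems $x\mapsto Ax$ on $\mathbb R^2/\mathbb Z^2$, with every state initial. An instance consists of a uniform grid, a sensor constant on its cells, and a secret that is a union of cells.*

1. *Every instance has a finite infinite-step opacity-preserving bisimulation quotient if and only if $A$ has finite order.*
2. *If $A$ has finite order or is parabolic, all four notions of opacity are decidable.*
3. *If $A$ is hyperbolic, each of the four notions is co-r.e.-complete, even for binary sensors.*

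Within this class, verification therefore extends beyond the quotient method to the parabolic matrices and no further.

The closest undecidability results that we know program a machine into the dynamics. This is done for planar piecewise-affine maps in [9], and such simulations are applied to observability in [4]. In part 3, the dynamics is fixed and linear, and the machine enters only through the sensor and the secret. This contrasts with the result of [5] that symbolic systems with shadowing, observed through clopen partitions, are not computationally universal. The closest result to part 2 is the decidability of the first-order theory of Sturmian words [7]. That theory treats one irrational rotation at a time, whereas opacity compares trajectories with different rotation numbers.

Two ingredients of part 3 are classical: guessing an error in a computation whose configurations are alternately reversed [6], and coding toral orbits by sums of homoclinic points (see [12]). We combine them so that a straight edge of the sensor compares the past of a trajectory with its future.

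Section 2 fixes the definitions. Sections 3, 4, and 5 prove the three parts of Theorem 1.1. Section 6 gives examples, and Section 7 lists what remains open.

## 2. Preliminaries

Our notation is as follows.

- $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ is the torus.
- $|\cdot|$ denotes the maximum norm, the induced matrix norm, or cardinality.
- $\|x\|$ is the least norm of a representative of $x\in\mathbb T^2$ or $x\in\mathbb R/\mathbb Z$.

As in [16], a transition system $(X,X_0,S,U,\to,Y,h)$ consists of states, initial states, secret states, inputs, transitions, outputs, and an output map. An *infinite-step opacity-preserving (InfSOP) bisimulation* is an output-preserving bisimulation that matches inputs and, when matching initial states or targets of transitions, matches secret with secret and non-secret with non-secret. It preserves the following four properties [16, Section 3.4].

**Definition 2.1.** A total system is *infinite-step opaque* if, for every run $x_0\dots x_n$ and every $i$ with $x_i\in S$, some run with the same inputs and outputs has $x_i'\notin S$. Restricting to $i=0$, to $i=n$, or to $i\ge n-K$ defines *initial-state*, *current-state*, and *$K$-step* opacity, respectively.

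**Definition 2.2.** Given $M\ge1$, a *cell* is a set $[\frac iM,\frac{i+1}M)\times[\frac jM,\frac{j+1}M)\subseteq\mathbb T^2$. Let $h$ be constant on cells and let $S$ be a union of cells. The system $\Sigma(A,h,S)$ has $X=X_0=\mathbb T^2$, one input, and transitions $x\to Ax$.

Write $w(x)=(h(A^tx))_{t\in\mathbb Z}$. To initial-state, current-state, $K$-step, and infinite-step opacity we associate, respectively, the integer time windows
$$J=[0,\infty),\qquad(-\infty,0],\qquad(-\infty,K],\qquad\mathbb Z .$$
A sequence $w$ is *deniable* if, for every finite $J'\subseteq J$, some $z\notin S$ satisfies $w(z)=w$ on $J'$. Since $A$ is invertible and every state is initial, the system is opaque exactly when $w(x)$ is deniable for all $x\in S$.

**Lemma 2.3.** *Lack of opacity is semi-decidable. If the system is not opaque, then $w(x)$ is not deniable for some rational $x\in S$.*

*Proof.* Fix a finite $J'\subseteq J$. The secret points whose outputs on $J'$ are produced by no non-secret point form a computable set defined by finitely many rational linear inequalities and Boolean operations. Its emptiness is decidable, and if it is nonempty it contains a rational point. Now enumerate $J'$. ∎

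## 3. Finite Opacity-Preserving Quotients

We first identify the matrices to which the quotient method always applies.

**Proposition 3.1.** *If $A$ has finite order, every $\Sigma(A,h,S)$ has a computable finite InfSOP bisimulation quotient. If $A$ has infinite order and $h$ is the indicator of $B=[0,\frac13)^2$, then $\Sigma(A,h,S)$ is not bisimilar to any finite system.*

*Proof.* Suppose $A^m=I$. Let $x\sim x'$ if $A^tx$ and $A^tx'$ share a cell for every $0\le t<m$. This equivalence has finitely many computable classes, respects $h$ and $S$, and is preserved by $A$. By [16, Section 3.5], its quotient relation is an InfSOP bisimulation.

Now let $h$ be the indicator of $B$, and suppose a finite bisimilar system exists. Points related to the same state have the same future outputs, so there are finitely many future output sequences. The shift maps this finite set onto itself, because $A$ is invertible. Hence $h\circ A^m=h$ for some $m\ge1$.

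In $\mathbb R^2$, each set $A^{mj}B$ is connected, contains $0$, and lies in $B+\mathbb Z^2$. It therefore lies in $B$. The integer matrices $A^{mj}$ are thus bounded, and $A$ has finite order. ∎

## 4. Verification of Opacity of Parabolic Systems

In this section, $A=\epsilon(I+E)$ is parabolic, with $\epsilon=\pm1$. We replace the finite quotient by a family of relations on rational points, described by one formula of Presburger arithmetic.

### 4.1. Invariant circles

Choose a basis $e,f$ of $\mathbb Z^2$ with $Ee=0$ and $Ef=ke$, where $k\ge1$. Writing $\langle p,v\rangle=pe+vf$, we have
$$A^t\langle p,v\rangle=\epsilon^t\langle p+tkv,\,v\rangle. \tag{4.1}$$
We call $v$ the *speed*, and the circle of points with speed $v$ its *fibre*. A speed is *special* if $Mv\in\mathbb Z$. A grid line $x_i=j/M$ is *transversal* if $e_i\neq0$. Put
$$Q=2M\max(1,|e_1|)\max(1,|e_2|).$$

**Lemma 4.1.**

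1. *If $v$ is not special, each point of its fibre lies on at most one grid line, and that line is transversal. The fibre splits into at most $Q$ arcs, each inside a cell and of $p$-length at least $\|Mv\|/Q$.*
2. *If $v=a/b$ and $p\notin\frac1{Qb}\mathbb Z$, no $A^t\langle p,v\rangle$ lies on a transversal grid line.*

*Proof.* Grid vertices and non-transversal grid lines lie in special fibres. Transversal lines cut the fibre at $p=(j/M-vf_i)/e_i$, with $j\in\mathbb Z$, which gives at most $Q$ cuts. Cuts with the same $i$ are at least $1/(M|e_i|)$ apart. Since $\det(e,f)=\pm1$, cuts with different $i$ are at least $\|Mv\|/(M|e_1e_2|)$ apart. Each cut shares a cell with an adjacent open arc, to which we attach it. This proves 1.

For $v=a/b$, all cuts lie in $\frac1{Qb}\mathbb Z$, so 2 follows from (4.1). ∎

Call a point *reduced* if it has the form $\langle j/(2Qb),a/b\rangle$ with $\gcd(a,b)=1$. By part 2, every point of rational speed visits the same cells as a reduced point: if $p\notin\frac1{Qb}\mathbb Z$, move $p$ to the midpoint of its interval.

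A periodic output sequence is *long* if $2M$ is not one of its periods. Points of special speed do not have long sequences.

### 4.2. Trajectories with equal outputs

The next lemma shows that two trajectories with the same long sequence move together in a very restricted way.

**Lemma 4.2.** *There is a constant $C$, depending only on $A$ and $M$, with the following property. Let $x,z$ have rational speeds $v,v'$ and the same long output sequence. Let $v=a/b$ in lowest terms, and let $H\le\mathbb T^2$ be generated by $(2kv,2kv')$. Then $|H|$ divides $Q!\,b$, and some element of $H$ of norm at most $C/b$ generates a subgroup of index at most $C$.*

*Proof.* Replacing $(x,z)$ by $(Ax,Az)$ if necessary, assume that the even-indexed outputs have least period $m\nmid M$. Both speeds are nonspecial. Let $n,n'$ be the orders of $2kv,2kv'$ modulo one. Both are multiples of $m$.

Color $(s,s')\in H$ by the common value $h(x+se)=h(z+s'e)$. As a function of $s\in\frac1n\mathbb Z/\mathbb Z$, this coloring is nonconstant and changes at most $Q$ times around the cycle. It is invariant under a rotation of order $n/m$, so $n/m\le Q$. Likewise $n'/m\le Q$. As $|H|=\operatorname{lcm}(n,n')$ and $n\mid b\mid 2kn$, we obtain
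$$|H|\text{ divides }Q!\,b,\qquad b/(2k)\le|H|\le Q\min(n,n').$$

It suffices to find a nonzero element of $H$ of norm $O(1/|H|)$. Such an element is $(d,d')/|H|$ with bounded integers $d,d'$, and the subgroup it generates has bounded index $\gcd(d,d',|H|)$.

Choose $\sigma\in H$ with first coordinate $1/n$, and $\sigma'\in H$ with second coordinate $1/n'$. Call $\chi\in H$ *bad* if its color differs from that of $\chi+\sigma$ or $\chi+\sigma'$. There are at most $2Q^2$ bad elements. Put $L=2Q^2+1$, and split the $s$-cycle into maximal monochromatic runs.

*Case 1: some color that occurs has no run of length at least $L$.* This color occurs for fewer than $QL$ values of $s$, hence on fewer than $Q^2L$ elements of $H$, and hence for fewer than $Q^2L$ values of $s'$. It occupies an arc in each of the two fibres. An arc of length $\ell$ contains at least $n\ell-1$ of $n$ equally spaced points. Lemma 4.1 therefore gives
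$$\|Mv\|=O(1/n),\qquad\|Mv'\|=O(1/n').$$
The element $M(2kv,2kv')$ has the required norm, and it is nonzero because $m\nmid M$.

*Case 2: every color that occurs has a run of length at least $L$.* Two such runs of different colors are separated only by shorter runs. So some sequence $\chi+i\sigma$, with $0\le i<L'\le(Q+2)L$, begins with $L$ elements of one color and ends with $L$ elements of another. Consider the array
$$\chi+i\sigma+j\sigma',\qquad 0\le i<L',\quad 0\le j<L,$$
whose columns are indexed by $i$.

Suppose its entries are distinct. Then one row, one of the first $L$ columns, and one of the last $L$ columns contain no bad entry, and so are monochromatic. The row meets both columns, whose colors differ. This is a contradiction.

Hence $i\sigma=j\sigma'$ for some $(i,j)\ne(0,0)$ with $|i|,|j|<L'$. This element equals $(i/n,j/n')$. It is nonzero unless $\min(n,n')<L'$, in which case $|H|$ is bounded and any nonzero element suffices. ∎

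### 4.3. Non-secret witnesses

The non-secret point in the definition of deniability may depend on the finite window. We describe limits of such points as follows.

A *germ* is a curve $\xi=z+\delta\zeta+\delta^2\zeta'$, considered as $\delta\downarrow0$. It is *rational* if $z,\zeta,\zeta'$ are rational. For each $t$, the point $A^t\xi$ stays in one cell for all small $\delta$. A germ therefore has an output sequence and is either secret or non-secret.

We will use the identity
$$A^t(f-ske)=\epsilon^t\bigl(f+(t-s)ke\bigr). \tag{4.2}$$
Put $R=|f|+1$, $s_0=R+K$, and $T=s_0+R$, taking $K=0$ for the notions other than $K$-step opacity. Let $Z$ be the finite set of the following vectors, each equipped with two numbers $\theta_+,\theta_-$:

- $\theta e$, where $\theta\in\{0,\pm1\}$, with $\theta_+=\theta_-=\theta$;
- $\theta(f-ske)$, where $\theta=\pm1$, $s\in\frac1{2kQ}\mathbb Z$, and $|s|\le s_0$, with $\theta_\pm=\pm\theta$.

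If $e_i\ne0$ and $|t-s|\ge R$, then $f_i+(t-s)ke_i$ has the sign of $(t-s)e_i$. Thus, for $z$ of nonspecial speed and $\zeta\in Z$,
$$z+\delta\zeta\ \text{ and }\ z+\delta\theta_\pm e\ \text{ occupy the same cell at time $t$ whenever }\pm t\ge T. \tag{4.3}$$

**Lemma 4.3.** *Let $w$ be periodic.*

1. *The sequence $w$ is deniable if and only if some rational non-secret germ produces it on $J$. Whether a given rational germ does so is decidable.*
2. *If $w$ is long and deniable, the germ can be chosen as $z+\delta\zeta$, with $z$ reduced of nonspecial speed and $\zeta\in Z$.*

*Proof.* A non-secret germ supplies a non-secret point for every finite window. Conversely, take $z_n\notin S$ producing $w$ on $J\cap[-n,n]$. Pass to a subsequence with $z_n=z+\zeta_n$ and $\zeta_n\to0$. If infinitely many $\zeta_n$ vanish, use the constant germ $z$.

Otherwise, arrange that $\zeta_n/|\zeta_n|\to\zeta$, and that the $\zeta_n$ all lie on $\mathbb R\zeta$ or all lie on one side of it. Accordingly, let $\zeta'$ be zero or a vector on that side. For every linear form, its sign on $\zeta_n$ eventually equals its sign on $\delta\zeta+\delta^2\zeta'$ for small $\delta$. The resulting germ is thus non-secret and produces $w$ on $J$.

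Suppose the speed $v$ of $z$ is irrational, and let $2m$ be a period of $w$. The points $A^tz$ with $t\in J$ and $2m\mid t$ are dense in the fibre. Hence all its arcs have output $w_0$, and $h=w_0$ on a neighborhood of the fibre. Similarly, $h=w_1$ near the fibre of $\epsilon v$. So $w$ has period two and is produced by all points near $z$, which include a rational non-secret point.

If $v$ is rational, Lemma 4.1(2) lets us make $z$ reduced without changing any cell of the germ. If $\zeta\in\mathbb Re$, we may take $\zeta\in\{0,\pm e\}$ and $\zeta'\in\{0,\pm f\}$. Otherwise, rescale so that $\zeta=\theta(f-ske)$ with $\theta=\pm1$. A coordinate of (4.2) can vanish only if $s\in\frac1{kQ}\mathbb Z$, and the term $\delta^2\zeta'$ acts as an infinitesimal change of $s$. We may therefore take $\zeta'=0$ and $s\in\frac1{2kQ}\mathbb Z$.

For a rational germ whose base point has speed $a/b$, equations (4.1) and (4.2) show that its cells repeat with period $2b$ beyond a computable time in each direction. This completes part 1. It also shows that $v$ is nonspecial when $w$ is long.

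For part 2, only transversal grid lines matter. If $\zeta=\pm e$, we can drop $\zeta'$. It remains to bound $s$ when $\zeta=\theta(f-ske)$.

Each $A^tz$ lies on at most one grid line. So at time $t$, the germ occupies the cell of $z-\delta\theta e$ or the cell of $z+\delta\theta e$. Decreasing $s$ can only change the first into the second. If $s>s_0$, replace $s$ by $s_0$. Nothing changes at times $t\le K$. If $J$ contains later times, it is unbounded above. The periodic sequence of $z+\delta\theta e$ then eventually agrees with $w$, and hence equals $w$. The replacement is therefore harmless. The case $s<-s_0$ is symmetric. ∎

### 4.4. The decision procedure

We use quantifier elimination for Presburger arithmetic and the theorem of Bel'tyukov and Lipshitz [1, 10]: *the existential theory of $(\mathbb Z;0,1,+,<,\mid)$, where $\mid$ is divisibility, is decidable.* Since
$$\gcd(a,b)=1\iff\exists y\ (a\mid y\ \wedge\ b\mid y+1),$$
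one can decide whether a Presburger formula holds for all tuples in which $a$ and $b$ are coprime.

**Theorem 4.4.** *For parabolic $A$, all four notions of opacity of $\Sigma(A,h,S)$ are decidable.*

*Proof.* By Lemma 2.3, it suffices to give checkable certificates that exist exactly when the system is opaque. Put $c=4kQ\cdot Q!$ and $\Lambda_b=\frac1{Qcb}\mathbb Z^2/\mathbb Z^2$.

For an integer $C\ge1$, define $\mathcal R_b^C\subseteq\Lambda_b^2$ as follows, letting $A$ act on pairs componentwise. A pair $\pi$ belongs to $\mathcal R_b^C$ if there are integers $1\le g\le C$ and $|d|,|d'|\le QcC$ such that, with $\tau=(de,d'e)/(Qcb)$:

- $A^{2g}\pi-\pi\in\mathbb Z\tau$;
- the two points of $A^t\pi+i\tau$ have equal outputs for all $0\le t<2g$ and $0\le i<Qcb$.

Since $A\tau=\pm\tau$, these pairs include the whole orbit of $\pi$. Related points therefore have the same output sequence.

A *certificate* consists of $C$ and a list $\mathcal L$ of sequences of period $2M$, each with a rational non-secret germ producing it on $J$. It is *valid* if every reduced secret point $x=\langle j/(2Qb),a/b\rangle$ satisfies one of two conditions.

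(a) $w(x)\in\mathcal L$.

(b) There are $z\in\frac1{cb}\mathbb Z^2$ of nonspecial speed and $\zeta\in Z$ such that $z+\delta\zeta$ is non-secret, produces $w(x)$ on $J\cap[-T,T]$, and
$$\bigl(x,\ z+\theta_\pm e/(Qcb)\bigr)\in\mathcal R_b^C$$
for each direction $\pm$ in which $J$ is unbounded.

*Validity is decidable.* Take $0\le a<b$ and $0\le j<2Qb$, and represent points of $\Lambda_b$ by numerators in $[0,Qcb)$. Cell membership is given by linear inequalities in the numerators and $b$. All multiplications above are by constants, and each reduction modulo $Qcb$ subtracts a bounded multiple of $Qcb$. So (b) is a Presburger condition on $(a,b,j)$. For coprime $a,b$ and $w\in\mathcal L$, the equality $w(x)=w$ is equivalent to the Presburger condition
$$h(A^tx+2Mki\,e/b)=w_t\qquad(0\le t<2M,\ 0\le i<b).$$
The quoted decidability result now applies.

*A valid certificate implies opacity.* The orbit of $z$ in (b) lies in $\frac1{cb}\mathbb Z^2$, while $M\mid cb$ and $|e|<Q$. Hence the point $z+\theta_\pm e/(Qcb)$ visits the same cells as the germ $z+\delta\theta_\pm e$. By (4.3), the germ $z+\delta\zeta$ produces $w(x)$ on all of $J$. Thus $w(x)$ is deniable for every reduced secret point, and so for every rational secret point. Lemma 2.3 gives opacity.

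*Opacity implies a valid certificate.* Take an integer $C$ as in Lemma 4.2. Let $\mathcal L$ list all deniable sequences of period $2M$, with germs from Lemma 4.3(1). If a reduced secret $x$ fails (a), then $w(x)$ is long. Choose $z,\zeta$ by Lemma 4.3(2), and let $b'$ be the denominator of the speed of $z$.

Consider a direction $\pm$ in which $J$ is unbounded. By (4.3) and periodicity, $z+\delta\theta_\pm e$ has sequence $w(x)$ for every sufficiently small fixed $\delta>0$. Lemma 4.2 gives $b'\mid 2k|H|\mid 2kQ!\,b$. As $z$ is reduced, it lies in $\frac1{cb}\mathbb Z^2$.

Put $\pi=(x,z+\theta_\pm e/(Qcb))$. Write the element supplied by Lemma 4.2 as $(d,d')/(Qcb)$, and let $g$ be the index of the subgroup it generates. Then $A^{2g}\pi-\pi\in\mathbb Z\tau$, and all pairs $A^t\pi+i\tau$ lie in the orbit of $\pi$. Hence $\pi\in\mathcal R_b^C$, and (b) holds. ∎

## 5. Undecidability of Opacity of Hyperbolic Systems

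The main result of this section is the following reduction.

**Theorem 5.1.** *Fix a hyperbolic $A\in GL_2(\mathbb Z)$. From a two-counter machine one can compute a grid, a binary sensor $h$, and a secret $S$ such that:*

1. *if the machine does not halt, $\Sigma(A,h,S)$ is infinite-step opaque;*
2. *if the machine halts, $\Sigma(A,h,S)$ is not initial-state opaque.*

Letters will be encoded by the gaps between outputs equal to $1$. Secret trajectories will be able to spell every word. A non-secret trajectory will be able to finish a purported computation only by exhibiting an error in it.

### 5.1. Encoding computations

An instruction acts on counter $\mathsf a$ or $\mathsf b$. It increments it, decrements it if positive, requires it to be zero, or leaves it unchanged. Whether a path of instructions to the halting location can be executed from zero counters is r.e.-complete [11]. By inserting idle instructions, assume that instructions act alternately on $\mathsf a$ and $\mathsf b$, starting with $\mathsf a$.

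Let $\Gamma$ consist of $\mathsf a$, $\mathsf b$, and the *delimiters*, namely $\#$ and the instructions. For an instruction $\iota$, let $\iota^-$ be its counter's letter if it decrements, and let $\iota^+$ be that letter if it increments. Otherwise these words are empty. Write $\overleftarrow\ell$ for the reversal of $\ell$. The word
$$\#\,u_0\,\iota_1\iota_1\,u_1\cdots\iota_n\iota_n\,u_n\,\#$$
is *well formed* if:

- $\iota_1\dots\iota_n$ leads from the initial to the halting location, and $u_0$ is empty;
- $u_j\in\mathsf a^*\mathsf b^*$ for even $j$, and $u_j\in\mathsf b^*\mathsf a^*$ for odd $j$;
- if $\iota_j$ is a zero test, its counter's letter is absent from $u_{j-1}$;
- $u_{j-1}=\iota_j^-\overleftarrow{\ell_j}$ and $u_j=r_j\iota_j^+$ for some words $\ell_j,r_j$.

Well-formed words form a regular language. Such a word is *correct* if $\ell_j=r_j$ for all $j$. A correct word exists exactly when the machine halts.

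Build a finite graph with labels in $\Gamma\cup\{\star\}$ as follows.

- Take a complete deterministic automaton for the well-formed words, whose initial vertex $q_0$ has no incoming edges.
- Add vertices $\top$ and $\bot$, each with loops for all labels. Add edges $\bot\to q_0$ with all labels, and a $\star$-edge from each non-accepting vertex of the automaton to $\top$.
- For each instruction $\iota$ and sign $\sigma=\pm1$, add a separate *branch* from $q_0$ to $\top$. Its paths spell exactly the words
$$W_1\,\gamma\,\iota^-\ \overleftarrow\ell\,\iota\iota\,r\ \iota^+\gamma',\qquad W_1\in\Gamma^*,\quad\ell,r\in\{\mathsf a,\mathsf b\}^*, \tag{5.1}$$
where $\gamma,\gamma'$ are delimiters. The factor $\overleftarrow\ell\iota\iota r$ is read by three vertices $\mathsf L\xrightarrow{\iota}\mathsf T\xrightarrow{\iota}\mathsf R$, with $\mathsf a$- and $\mathsf b$-loops at $\mathsf L$ and $\mathsf R$. The rest of the path uses other vertices.

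The vertices $\mathsf T$ are *tests*. Vertices not of type $\mathsf L,\mathsf T,\mathsf R$ are *ordinary*. Consecutive instructions differ, so if (5.1) is a prefix of a well-formed word, then $(\ell,r)=(\ell_j,r_j)$ for some $j$.

### 5.2. Embedding the graph in the torus

The eigenvalues $\lambda,\bar\lambda$ of $A$ are conjugate real quadratic irrationals. Order them so that $\mu=|\bar\lambda|=1/|\lambda|<1$. Their spectral projections $\Pi_u,\Pi_s$ are Galois conjugates with sum $I$.

Let $G=2|\Gamma|$, let $V$ be the number of ordinary vertices, and choose an integer $B$ with
$$B\mu^G(1-\mu^2)\ge V+1 .$$
Give the ordinary vertices the distinct weights $c(q)\in\{-1,\dots,-V\}$. Number the branches $1,2,\dots$. In branch $i$, of sign $\sigma$, put
$$c(\mathsf R)=\sigma iB,\qquad c(\mathsf L)=-\sigma iB,\qquad c(\mathsf T)=0 .$$

For $k\in\mathbb Q^2$, let $\alpha(k)$ be the first coordinate of $\Pi_uk$. Both eigenlines have irrational slope, so $\alpha:\mathbb Q^2\to\mathbb Q(\lambda)$ is injective, and hence a $\mathbb Q$-linear bijection. Choose an integer $m\ge1$ such that $\alpha(\mathbb Z^2)$ contains $m$ and $\beta=m|\lambda-\bar\lambda|$. Note that $\beta\ge1$ and $\bar\beta=-\beta$. Define $k_q\in\mathbb Z^2$ by
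$$\alpha(k_q)=\begin{cases}im&\text{if $q$ is the test of branch $i$},\\ c(q)\beta&\text{otherwise}.\end{cases}$$
Put $\eta_q=\Pi_uk_q=-\Pi_sk_q$ in $\mathbb T^2$.

Represent $A^t\eta_q$ by $\lambda^t\Pi_uk_q$ for $t\le0$, and by $-\bar\lambda^t\Pi_sk_q$ for $t>0$. These representatives have norm at most $C_0\mu^{|t|}$ for a computable $C_0$. If $q$ is not a test, their first coordinate is
$$\pm c(q)\beta\mu^{|t|},\qquad\text{with sign $+$ when $t$ is even}. \tag{5.2}$$
If $q$ is a test, the first coordinate of $\eta_q$ is $0$ modulo one.

The points $A^t\eta_q$ are nonzero and pairwise distinct. Indeed, $k\mapsto\Pi_uk\bmod\mathbb Z^2$ is injective on $\mathbb Z^2$, again because the slopes are irrational. Thus $A^t\eta_q=\eta_{q'}$ implies $\lambda^t\alpha(k_q)=\alpha(k_{q'})$. Conjugation preserves the absolute values of $\alpha(k_q)$ and $\alpha(k_{q'})$, so $t=0$, and then $q=q'$.

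These points accumulate only at $0$. Take an integer $\kappa\ge\max\{|A|+1,|\Pi_u|,|\Pi_s|\}$. We can compute a rational $\rho>0$ such that $4\rho\kappa<1$ and each $\eta_q$ is more than $6\rho$ away from $0$ and from every other point $A^t\eta_{q'}$. In particular, $4\rho<\frac12$. Finally, choose an even $N>G$ with
$$\frac{2C_0\mu^{N/2}}{1-\mu^N}\le\rho,\qquad\frac{2\mu^N\max_q|c(q)|}{1-\mu^N}<1. \tag{5.3}$$

Give the integer $N+2i$ the $i$th letter of $\Gamma$ as its label, for $1\le i\le|\Gamma|$. Give every other integer $g\ge N$ the label $\star$.

**Definition 5.2.** A *schedule* is a finite nonempty sequence of *marks* $(t_j,q_j)$, with integer times, such that $t_{j+1}-t_j\ge N$ and there is an edge $q_j\to q_{j+1}$ carrying the label of that gap. Its *orbit* is
$$y_t=\sum_jA^{t-t_j}\eta_{q_j}.$$

Clearly $y_{t+1}=Ay_t$. If $(t_j,q_j)$ is a mark nearest to time $t$, all other marks are at least $N/2$ away. So (5.3) gives
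$$\|y_t-A^{t-t_j}\eta_{q_j}\|\le\rho. \tag{5.4}$$
Consequently, $\|y_t-\eta_q\|\le\rho$ if $(t,q)$ is a mark, and $\|y_t-\eta_q\|>5\rho$ otherwise.

### 5.3. The sensor and the secret

Let $\Omega_q$ be the set of points $y_0$ of schedules containing the mark $(0,q)$, and put $\varepsilon=\rho/\kappa^{N+G}$. We construct a union of cells $P_q\supseteq\Omega_q$, every point of which is within $\varepsilon$ of a point of $\Omega_q$.

For a computable $n$, deleting the marks outside $[-n,n]$ moves $y_0$ by at most $\varepsilon/2$. The truncated schedules give a finite subset of $\Omega_q$ with coordinates in $\mathbb Q(\lambda)$. Take an even $M\ge2/\varepsilon$, and let $P_q$ consist of the cells at distance at most $\varepsilon/2$ from that subset.

Each $P_q$ lies within $2\rho$ of $\eta_q$. Hence these sets are disjoint, and the orbit of a schedule satisfies $y_t\in P_q$ exactly when $(t,q)$ is a mark.

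Set $h=1$ on $P_q$ when $q$ is not a test. When $q$ is a test, set $h=1$ on the points of $P_q$ whose first coordinate lies in $[0,\frac12)$. Set $h=0$ everywhere else, and let
$$S=h^{-1}(1)\setminus P_{q_0}.$$

The next lemma applies to arbitrary points of the torus.

**Lemma 5.3.** *Suppose $x\in P_q$ and $A^gx\in P_{q'}$, where $0<g\le N+G$. Then some schedule has consecutive marks $(0,q),(g,q')$ and satisfies $\|A^tx-y_t\|\le\rho$ for $0\le t\le g$. In particular, $g\ge N$.*

*Proof.* Choose $y_0\in\Omega_q$ within $\varepsilon$ of $x$. The estimate follows from the choice of $\varepsilon$. It gives $\|y_g-\eta_{q'}\|\le3\rho$, so $(g,q')$ is a mark. No mark intervenes, because $g<2N$. ∎

Now consider a schedule that traverses a whole branch, with its test at time $t^*$. It has no other test, since no edge leaves $\top$. By (5.2) and (5.3), the first coordinate of $y_{t^*}$ is represented by $\beta\Theta$, where
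$$\Theta=\sum_j\pm c(q_j)\mu^{|t_j-t^*|},\qquad|\beta\Theta|\le\rho. \tag{5.5}$$
The sign is $+$ whenever $t_j-t^*$ is even, and in particular throughout the branch.

**Lemma 5.4.** *If $\ell=r$ in (5.1), the terms of the $\mathsf L$- and $\mathsf R$-marks in (5.5) cancel. If $\ell\ne r$, then, with the same mark times, one of the two branches for $\iota$ gives $\Theta>0$ and hence $h(y_{t^*})=1$.*

*Proof.* Read outward from $t^*$. The gaps leading to $\mathsf L$-marks spell $\iota\ell$, and those leading to $\mathsf R$-marks spell $\iota r$. Along the longest common prefix of these words, the marks occur at equal distances with opposite weights, and cancel. This proves the first assertion.

Suppose $\ell\ne r$, and let $D$ be the distance of the last cancelled pair. The next marks on the two sides have distances $D+g$ and $D+g'$, with $g,g'$ even and between $N$ and $N+G$. Either they have types $\mathsf L,\mathsf R$ and $g\neq g'$, or exactly one of them is ordinary.

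In both cases, the non-ordinary marks among these two contribute an amount of absolute value at least
$$B\mu^G(1-\mu^2)\mu^{D+N}\ge(V+1)\mu^{D+N}.$$
Its sign changes with $\sigma$, so choose $\sigma$ to make it positive. The ordinary mark, if present, contributes at least $-V\mu^{D+N}$. All remaining marks have distance at least $D+2N$. By (5.3), their total has absolute value less than $\mu^{D+N}$. Hence $\Theta>0$. ∎

### 5.4. Correctness of the reduction

*Proof of Theorem 5.1.* (1) Suppose the machine does not halt. Take $x\in S$ and a window $[-n,n]$. The times in the window at which $x$ outputs $1$ include $0$, and they are at least $N$ apart by Lemma 5.3. We turn them into a schedule.

Assign $\bot$ to the negative times and $q_0$ to time $0$. Let $W$ be the word spelled by the gaps from time $0$ onward.

- If $W$ contains no $\star$, follow the deterministic automaton.
- If the prefix before the first $\star$ is not well formed, follow that automaton and then its $\star$-edge to $\top$.
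- Otherwise, this prefix is well formed but not correct. Choose $j$ with $\ell_j\ne r_j$, and follow a branch that tests this pair, with the sign given by Lemma 5.4.

After reaching $\top$, remain there. The orbit of this schedule outputs $1$ exactly at its marks, and $y_0\in P_{q_0}$ is not secret. Thus $w(x)$ is deniable for $J=\mathbb Z$.

(2) Suppose the machine halts, and let $W$ be a correct word. Choose times $0=t_0<\dots<t_n=T$ whose gaps spell $W\star$, with last gap $N$. All gaps are even and at most $N+G$. Assigning $\top$ to all these times gives a secret point that outputs $1$ at each of them. We show that no non-secret point does so.

Suppose $x\notin S$ does. Define $q_j$ by $A^{t_j}x\in P_{q_j}$; the first of these vertices is indeed the initial vertex $q_0$. By Lemma 5.3, the marks $(t_j,q_j)$ form a schedule. Let $y$ be its orbit.

The word $W$ is well formed and contains no $\star$. So the path can read the final $\star$ only after reaching $\top$ through a branch. Let $t^*$ be the time of its test. Since $W$ is correct, the $\mathsf L$- and $\mathsf R$-terms in (5.5) cancel. All ordinary terms are negative, and they include the first and last marks. Therefore
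$$-\rho\le\beta\Theta\le-\bigl(\mu^{t^*}+\mu^{T-t^*}\bigr). \tag{5.6}$$

For $t_j\le t\le t_{j+1}$, apply (5.4) both to $y$ and to the schedule that Lemma 5.3 supplies for this gap, translated in time. The two have a nearest mark in common, so $\|A^tx-y_t\|\le3\rho$. Let $\Delta_t\in\mathbb R^2$ represent $A^tx-y_t$, with $|\Delta_t|\le3\rho$.

The integer vector $A\Delta_t-\Delta_{t+1}$ has norm at most $3\rho\kappa<1$, so it is zero. It follows that
$$\Delta_t=\bar\lambda^t\Pi_s\Delta_0+\lambda^{t-T}\Pi_u\Delta_T,\qquad\text{and hence}\qquad|\Delta_{t^*}|<\mu^{t^*}+\mu^{T-t^*}.$$
By (5.6), the first coordinate of $A^{t^*}x$ has a representative in $[-4\rho,0)\subseteq(-\frac12,0)$. This point lies in the set $P_q$ of a test, so its output is $0$. This is a contradiction. ∎

*Proof of Theorem 1.1.* Parts 1 and 2 follow from Proposition 3.1 and Theorem 4.4. For part 3, membership in co-r.e. is Lemma 2.3. Infinite-step opacity implies the other three notions, so Theorem 5.1 gives hardness for initial-state and infinite-step opacity.

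For the other two notions, apply Theorem 5.1 to $A^{-1}$, and use the resulting $h,S$ with $A$. This reverses all output sequences. If the machine does not halt, the system is infinite-step opaque. If it halts, the system is not current-state opaque, and so is not $K$-step opaque for any $K$. ∎

**Corollary 5.5.** *Fix a hyperbolic $A$ and one of the four notions. No sound proof method with finite, algorithmically checkable certificates proves opacity of all opaque systems $\Sigma(A,h,S)$.*

*Proof.* Otherwise opacity would be semi-decidable, and hence decidable by Lemma 2.3. ∎

This covers every generalization of the relations of [16] whose instances can be finitely described and checked.

**Remark 5.6.** The hard instances have a very simple output language. By Lemma 5.3 and the schedules that use only $\top$, it consists exactly of the binary words whose ones are at least $N$ apart. Reachability between cells is also trivial, because hyperbolic toral automorphisms are topologically mixing. The difficulty lies in deciding which output words have a non-secret explanation.

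## 6. Example

Consider the second-order filter with wrap-around arithmetic (cf. [3])
$$\xi(t+2)=a\,\xi(t+1)-\xi(t)\pmod 1,\qquad a\in\mathbb Z,$$
with a grid sensor and a grid secret on the state $(\xi(t),\xi(t+1))$. Its matrix has determinant $1$ and trace $a$, so Theorem 1.1 gives the following.

| Coefficient | Finite InfSOP quotient for every instance | Opacity |
|---|---|---|
| $a=0,\pm1$ | yes | decidable |
| $a=\pm2$ | no | decidable |
| all other $a$ | no | undecidable |

The value $a=0$ is the quarter turn underlying the example of [16].

For a concrete parabolic instance, take $A(p,v)=(p+v,v)$ and $S=[0,\frac14)^2$. Let $h=1$ exactly when $p\in[0,\frac14)\cup[\frac12,\frac34)$. Translation by $(\frac12,0)$ commutes with $A$, preserves $h$, and moves $S$ off itself. The system is therefore infinite-step opaque. It is not bisimilar to any finite system, because the output of $(0,\frac1{4n})$ begins with exactly $n$ ones.

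## 7. Conclusion

We classified the automorphisms of the two-dimensional torus according to how their opacity can be verified, for grid sensors and secrets and with every state initial. Finite bisimulation quotients cover all instances exactly for the matrices of finite order. Arithmetic certificates extend decidability to the parabolic matrices, and no algorithm handles all instances of any hyperbolic matrix.

We have not bounded the complexity of the parabolic case. The corresponding classifications for non-invertible toral maps and for higher dimensions are also not settled here.
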